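# CONVERGENCE OF ERROR-GREEDY POLYNOMIAL INTERPOLATION FOR ANALYTIC AND GEVREY FUNCTIONS

Claude

*Autonomous unpublished manuscript*

This paper concerns interpolation in which the basis is prescribed and each new node is placed where the current error is largest. For any complete Chebyshev system, we show that the nodes become a weak Leja sequence after one of them is removed and the others are reordered. Two polynomial cases are analyzed in detail. On $[-1,1]$, the smallest error in the first $n$ steps is within a factor $\exp(C\log^2 n)$ of the error of best approximation, for every continuous target. For Lipschitz targets the same holds for the $n$-th error itself, with best approximation measured in the Lipschitz seminorm. Consequently, the procedure converges uniformly for all analytic and all Gevrey functions, although it can diverge for a function that is Hölder continuous of every exponent below one. On planar compact sets of positive capacity, the nodes follow the equilibrium measure for every continuous non-polynomial target. If the Green function is continuous, every target that admits geometric polynomial approximation is interpolated at the optimal geometric rate.

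## 1. Introduction

A natural way to improve an interpolant is to find its worst point and interpolate there as well. Zaremba and Porada (1992) used this rule to calibrate a linear neural network for measurement systems. Each step of their procedure brings in one more sample function, taken from a fixed list, and one more calibration point, taken at the maximum of the current deviation. They explained the fast convergence seen in their experiments by a near proportionality between the deviation and the *α-function*, which is the new sample function minus its own interpolant. They left the evaluation of this proportionality open, and with it the convergence of the method.

The question is already present when the sample functions are $1,x,x^2,\dots$. Interpolation at arbitrary nodes of $[-1,1]$ converges if the target is analytic on the closed set of complex points within distance 2 of the interval (see Trefethen, 2013). With singularities closer to the interval, Runge's phenomenon can occur. The greedy rule contains no visible protection against it, and a single step can increase the error by an arbitrarily large factor. We know of no earlier convergence theorem for this rule with polynomials, apart from those valid for arbitrary nodes.

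Much more is known when the node maximizes the α-function, which does not depend on the target. This choice gives the points of Leja (1957), and it is also the point selection of empirical interpolation (Barrault *et al.*, 2004). Approximate maximizers were studied by Białas-Cież and Calvi (2012). Lebesgue constants of Leja points are subexponential on a wide class of sets (Taylor and Totik, 2010). On an interval they are $O(n^{13/4})$ (Andrievskii and Nazarov, 2022), and Pouchol (2026) has lowered the exponent to about 1.63.

Selection by the largest error has been analyzed mainly for spaces that change with the nodes. For kernel interpolation (Schaback and Wendland, 2000), convergence rates were obtained by Wenzel *et al.* (2023). Their proofs use the fact that the interpolant is an orthogonal projection, which is not available here. The same selection drives the AAA algorithm for rational approximation (Nakatsukasa *et al.*, 2018). Denisov and Yattselev (2026) prove its convergence for certain classes of analytic functions, for which the position of the nodes does not matter.

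Our main observation is that the proportionality does hold, in a modified form, whenever the procedure has made a very poor choice. After such a choice, the deviation is nearly a multiple of the α-function of *all the nodes except the poor one*. The procedure is then forced to choose approximate Leja points until the poor node has become acceptable. On an interval this gives error bounds within a factor $\exp(C\log^2 n)$ of best approximation, for the best iterate if the target is continuous and for every iterate in terms of the Lipschitz seminorm. We do not prove a polynomial factor, so convergence for general $C^k$ or $C^\infty$ targets is not decided here.

Section 2 treats general Chebyshev systems and contains the reordering theorem. Section 3 gives the error bounds on the real line, followed by an example of divergence. Section 4 deals with the distribution of the nodes and the rate of convergence in the complex plane.

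## 2. The Calibration Procedure for General Sample Functions

Let $K$ be an infinite compact metric space, and let $\|\cdot\|$ be the maximum norm on $C(K)$, real or complex. We are given sample functions $\varphi_0,\varphi_1,\dots\in C(K)$, and we put

$$V_0=\{0\},\qquad V_m=\operatorname{span}\{\varphi_0,\dots,\varphi_{m-1}\}.$$

We assume that they form a *complete Chebyshev system*: for each $m\ge1$, a nontrivial combination of the first $m$ functions has at most $m-1$ zeros.

For a set $X\subset K$ of $m$ points, let $I_Xg\in V_m$ be the interpolant of $g$ on $X$, and let

$$R_Xg=g-I_Xg,\qquad \alpha_X=R_X\varphi_m .$$

The α-function $\alpha_X$ vanishes on $X$ and nowhere else. For $z\notin X$ we have the transition formula

$$R_{X\cup\{z\}}g=R_Xg-(R_Xg)(z)\,\frac{\alpha_X}{\alpha_X(z)}. \tag{1}$$

In fact, the right side vanishes on $X\cup\{z\}$ and differs from $g$ by an element of $V_{m+1}$.

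**Definition 1.** Let $f\in C(K)$ and $0<\tau\le1$. For nodes $x_0,x_1,\dots$ in $K$, put

$$X_n=\{x_0,\dots,x_{n-1}\},\qquad e_n=R_{X_n}f,\qquad a_n=\|e_n\|,\qquad E_n=\operatorname{dist}(f,V_n).$$

The sequence is *τ-greedy* for $f$ if

$$|e_n(x_n)|\ge\tau a_n,\qquad n=0,1,2,\dots \tag{2}$$

Formula (1), and rule (2) with $\tau=1$, correspond to formulas (27) and (29) of Zaremba and Porada (1992).

If $f\in V_m$, the error vanishes after at most $m$ steps. We therefore assume throughout that $f$ belongs to no $V_m$. Then $a_n\ge E_n>0$, and the nodes are distinct. From now on, $(x_n)$ is an arbitrary τ-greedy sequence for $f$.

### 2.1. Proportionality and Reordering

**Definition 2.** Let $0<\sigma\le1$. A point $z\in K$ is *σ-Leja for $X$* if $|\alpha_X(z)|\ge\sigma\|\alpha_X\|$. Points $z_1,\dots,z_m$ form a *σ-Leja continuation of $X$* if each $z_j$ is σ-Leja for $X\cup\{z_1,\dots,z_{j-1}\}$. A σ-Leja continuation of the empty set is a *σ-Leja sequence*.

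The stability of such continuations is measured by

$$A_n(\sigma)=\sup\|R_{X\cup\{z_1,\dots,z_m\}}\,g\|.$$

The supremum is over all finite sets $X$, all their σ-Leja continuations with $m\ge0$ and $|X|+m\le n$, and all $g$ that vanish on $X$ and satisfy $\|g\|\le1$. By (1), we have $1\le A_n(\sigma)\le(1+1/\sigma)^n$.

Fix $n\ge1$ and put

$$A=A_n(\tau/2),\qquad H=8nA/\tau^2 . \tag{3}$$

These numbers do not depend on $f$.

**Proposition 1.** *Let $0\le t<n$ and $y=x_t$. For $t<i\le n$ put*

$$Y_i=X_i\setminus\{y\},\qquad \rho_i=\|\alpha_{Y_i}\|/|\alpha_{Y_i}(y)|.$$

*Suppose that $t<j<n$ and that $\rho_i>H$ for $i=t+1,\dots,j$. Then some nonzero multiple $h$ of $\alpha_{Y_j}$ satisfies*

$$\|e_j-h\|\le\frac{\tau}{4n}\|h\|, \tag{4}$$

*and $x_j$ is $(\tau/2)$-Leja for $Y_j$.*

**Proof.** By induction on $j$, we may assume that $x_{t+1},\dots,x_{j-1}$ is a $(\tau/2)$-Leja continuation of $X_t=Y_{t+1}$. For $j=t+1$ this assumption is empty.

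Put $g_i=R_{Y_i}f$. Since $f-e_t\in V_t$ and $|Y_i|\ge t$, we have $g_i=R_{Y_i}e_t$. The function $e_t$ vanishes on $X_t$, so

$$\|g_i\|\le Aa_t,\qquad t<i\le j.$$

For $t<i<j$, formula (1) gives

$$|g_{i+1}(y)-g_i(y)|=|g_i(x_i)|\,\frac{|\alpha_{Y_i}(y)|}{|\alpha_{Y_i}(x_i)|}\le\frac{2Aa_t}{\tau\rho_i}\le\frac{\tau a_t}{4n}.$$

Also $|g_{t+1}(y)|=|e_t(x_t)|\ge\tau a_t$. There are fewer than $n$ increments, so $|g_j(y)|\ge\tau a_t/2$.

Now add $y$ to $Y_j$. By (1),

$$e_j=g_j+h,\qquad h=-g_j(y)\,\alpha_{Y_j}/\alpha_{Y_j}(y).$$

Here

$$\|h\|=|g_j(y)|\,\rho_j\ge\frac{\tau a_tH}{2}=\frac{4nAa_t}{\tau}\ge\frac{4n}{\tau}\|g_j\|,$$

which proves (4). Finally, by (2),

$$|h(x_j)|\ge\tau\|e_j\|-\|g_j\|\ge\tau\|h\|-2\|g_j\|\ge\frac\tau2\|h\|.\qquad ■$$

**Theorem 1.** *For every $n\ge1$ there is a node $y\in X_n$ such that $X_n\setminus\{y\}$ can be arranged in a $(1/H)$-Leja sequence, with $H$ given by (3).*

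**Proof.** Let $t\le n$ be the largest index for which $X_t$ can be arranged in a $(1/H)$-Leja sequence. It exists, because $X_0$ is empty. If $t=n$, remove the last point of the arrangement. Otherwise put $y=x_t$ and use the notation of Proposition 1. Note that $1/H\le\tau/2$.

Suppose that $\rho_s\le H$ for some $s$ with $t<s\le n$, and take the smallest such $s$. By Proposition 1, the points $x_{t+1},\dots,x_{s-1}$ form a $(\tau/2)$-Leja continuation of $X_t$. The inequality $\rho_s\le H$ says that $y$ is $(1/H)$-Leja for $Y_s$. Appending

$$x_{t+1},\dots,x_{s-1},\,y$$

to the arrangement of $X_t$ therefore gives an arrangement of $X_s$. This contradicts the choice of $t$.

Hence $\rho_s>H$ for all $t<s\le n$. Proposition 1 now allows us to append $x_{t+1},\dots,x_{n-1}$ to the arrangement of $X_t$, which gives an arrangement of $X_n\setminus\{y\}$. ■

### 2.2. Estimates Valid for Every Chebyshev System

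The strength of Theorem 1 depends on the size of $A_n$. The next two estimates do not involve this quantity. The first adapts the triangular argument familiar from empirical interpolation, with the deviations in place of the basis functions.

**Theorem 2.** *For every $n\ge0$,*

$$\min_{0\le t\le n}a_t\le\big((1+1/\tau)^{n+1}-1\big)E_n .$$

**Proof.** By (1),

$$e_t-e_{t+1}=c_t\alpha_{X_t},\qquad c_t=e_t(x_t)/\alpha_{X_t}(x_t)\ne0. \tag{5}$$

These differences, for $t<n$, form a basis of $V_n$. Let $p\in V_n$ be a best approximation of $f=e_0$. It follows that

$$f-p=\sum_{t=0}^n\beta_te_t,\qquad \sum_{t=0}^n\beta_t=1,$$

for some scalars $\beta_t$. Put $S_i=\sum_{t\le i}|\beta_t|a_t$ and $S_{-1}=0$. Since $e_t(x_i)=0$ for $t>i$, evaluation at $x_i$ gives $\tau|\beta_i|a_i\le E_n+S_{i-1}$. Thus

$$E_n+S_i\le(1+1/\tau)(E_n+S_{i-1}),\qquad i=0,\dots,n.$$

It remains to note that $S_n\ge\min_{t\le n}a_t$. ■

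For $X=\{z_0,\dots,z_{n-1}\}$, let $D(X)=|\det[\varphi_j(z_i)]_{i,j<n}|$. Let $T_j=\operatorname{dist}(\varphi_j,V_j)$.

**Proposition 2.** *For every $n\ge1$, replacing at most one point of $X_n$ gives a set $X_n'\subset K$ with*

$$D(X_n')\ge\frac{(\tau/2)^n}{n+1}\prod_{j<n}T_j .$$

**Proof.** Put $b_j=a_j/E_j$, so that $b_j\ge1$ and $b_0=1$. Since $\operatorname{dist}(e_j,V_j)=E_j\ge E_{j+1}$, formula (5) gives

$$|c_j|T_j=\operatorname{dist}(e_j-e_{j+1},V_j)\le E_j+a_{j+1}\le2E_jb_{j+1}.$$

On the other hand, $|c_j\alpha_{X_j}(x_j)|\ge\tau a_j$. Hence

$$|\alpha_{X_j}(x_j)|\ge\frac\tau2\,T_j\,\frac{b_j}{b_{j+1}}.$$

The matrix $[\alpha_{X_j}(x_i)]$ is triangular and has the same determinant as $[\varphi_j(x_i)]$. The product of the last inequalities telescopes, and we obtain

$$D(X_n)\ge\frac{(\tau/2)^n}{b_n}\prod_{j<n}T_j .$$

Let $\ell\in V_n$ be a Lagrange fundamental function of $X_n$ with the largest norm. Lebesgue's inequality gives $b_n\le1+n\|\ell\|\le(n+1)\|\ell\|$. Replace the node of $\ell$ by a maximum point of $|\ell|$. By Cramer's rule, this multiplies $D$ by $\|\ell\|$. ■

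## 3. Polynomial Approximators on the Real Line

In this section $K\subset[-1,1]$ is an infinite compact set and $\varphi_k(x)=x^k$. Thus $V_n$ consists of the polynomials of degree less than $n$, and $\alpha_X(x)=\prod_{z\in X}(x-z)$.

Let $\operatorname{Lip}g$ denote the Lipschitz constant of $g$ on $K$. Let $M_n$ be the smallest number, not less than $n+1$, such that

$$\operatorname{Lip}p\le M_n\|p\|\quad\text{whenever }\deg p\le n. \tag{6}$$

By Markov's inequality, $M_n=n^2$ for $K=[-1,1]$ and $n\ge2$, and $M_n=O(n^2)$ for a finite union of nondegenerate intervals. Put

$$E_n'=\inf_{p\in V_n}\operatorname{Lip}(f-p).$$

For $f\in C^1[-1,1]$ this is the distance from $f'$ to $V_{n-1}$. The following theorem is the main result of the paper.

**Theorem 3.** *There is a constant $C$, depending only on $\tau$, with the following property. Let $K\subset[-1,1]$ be infinite and compact, and put $\Gamma_n=\exp(C\log^2M_n)$. For every non-polynomial $f\in C(K)$, every τ-greedy sequence and every $n\ge2$,*

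$$\min_{0\le t\le n}a_t\le\Gamma_nE_n . \tag{7}$$

*If $f$ is Lipschitz, then also*

$$a_n\le\Gamma_nE_n' . \tag{8}$$

The proof is given in paragraph 3.2. It uses the estimates of paragraph 3.1 twice. With $\sigma=\tau/2$ they show that $H$ is polynomial in $M_n$, and with $\sigma=1/H$ they control the reordered nodes.

### 3.1. Weak Leja Continuations

For $0<\sigma\le1$ and $0<\delta\le1/2$, put

$$B(\sigma,\delta)=\exp\big(13\log(3/\sigma)\log(2/\delta)\big).$$

The next proposition is a form, with cruder constants, of the key lemma of Andrievskii and Nazarov (2022); see also Pouchol (2026). The two-point averaging in its proof is theirs. We give the argument in order to have an arbitrary initial set and an arbitrary point $y$.

**Proposition 3.** *Let $z_1,\dots,z_m$ be a σ-Leja continuation of $X$, and put $Z=X\cup\{z_1,\dots,z_m\}$. If $y\in K$ and $|y-z_j|\ge\delta$ for all $j$, then*

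$$\|\alpha_Z\|\le B(\sigma,\delta)\,\|\alpha_X\|\prod_{j=1}^m|y-z_j|.$$

**Proof.** Translate so that $y=0$ and $K\subset[-2,2]$. Define, allowing the value $-\infty$,

$$G_j(x)=\log\frac{|\alpha_X(x)|}{\|\alpha_X\|}+\sum_{i\le j}\log\Big|1-\frac{x}{z_i}\Big| .$$

We must show that $G_m\le\log B(\sigma,\delta)$ on $K$. Put $\lambda=\log(1/\sigma)$. Then $G_0\le0$, and the Leja property reads

$$G_{j-1}(x)\le G_{j-1}(z_j)+\lambda,\qquad x\in K. \tag{9}$$

Let $\kappa=1+\log(3/\sigma)/\log(5/4)$ and $\psi(x)=\kappa\log^+(|x|/\delta)$. By the choice of $\kappa$,

$$\psi(x)\ge\psi(z)+\lambda+\log(3|x/z|)\qquad\text{if }|z|\ge\delta\text{ and }|x/z|>5/4. \tag{10}$$

For $u,v\in K$ of opposite signs, put

$$G_j(u,v)=\theta G_j(u)+(1-\theta)G_j(v),\qquad\theta=\frac{|v|}{|u|+|v|}.$$

This expression is symmetric in $u$ and $v$, and $\theta u+(1-\theta)v=0$.

First, we prove by induction on $j$ that

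$$G_j(u,v)\le\psi(u)+\psi(v). \tag{11}$$

The case $j=0$ is clear. Let $z=z_j$, and name the points so that $v$ has the sign of $z$. Passing from $j-1$ to $j$ adds

$$\Delta=\theta\log|1-u/z|+(1-\theta)\log|1-v/z|.$$

a) Suppose that $v/z\le5/4$. We have $\log|1-w|\le-w$ for all $w\le5/4$. This is standard for $w\le1$, and for $1<w\le5/4$ it follows from $\log4>5/4$. Hence $\Delta\le-(\theta u+(1-\theta)v)/z=0$.

b) Suppose that $v/z>5/4$. Concavity of the logarithm and $\theta|u|=(1-\theta)|v|\le|v|$ give

$$\Delta\le\log(1+2|v/z|)\le\log(3|v/z|).$$

The weight $\theta'$ of $u$ in $G_{j-1}(u,z)$ is smaller than $\theta$. Applying (9) to $v$, and to $u$ with the excess weight $\theta-\theta'$, we get $G_{j-1}(u,v)\le G_{j-1}(u,z)+\lambda$. The inductive assumption and (10) now give (11).

Second, we prove by induction on $j$ that

$$G_j(x)\le\psi(x)+\Psi,\qquad\Psi=\psi(2)+\lambda+\log(3/\delta).$$

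The case $j=0$ is again clear. Let $z=z_j$. There are three cases.

a) If $0\le x/z\le5/4$, then $G_j(x)\le G_{j-1}(x)$.

b) If $x/z>5/4$, then $G_j(x)\le G_{j-1}(z)+\lambda+\log|x/z|$ by (9). The inductive assumption and (10) give the bound.

c) If $x/z<0$, then (9) and (11) give

$$G_{j-1}(x)\le G_{j-1}(x,z)+\lambda\le\psi(x)+\psi(2)+\lambda,$$

and the added term is at most $\log(1+2/\delta)\le\log(3/\delta)$.

Finally, put $L_1=\log(3/\sigma)$ and $L_2=\log(2/\delta)$. Both exceed 1, and $2/\log(5/4)<9$. Therefore

$$G_m\le2\kappa L_2+L_1+L_2\le13L_1L_2 .\qquad ■$$

**Proposition 4.** *Let $z_1,\dots,z_m$, with $m\ge1$, be a σ-Leja continuation of $X$. Suppose that $Z=X\cup\{z_1,\dots,z_m\}$ has at most $n$ points. Put $M=M_n$ and $B=B(\sigma,\sigma/(2nM))$.*

*a) The Lagrange polynomial $\ell_k$ of the node $z_k$ in $Z$ satisfies $\|\ell_k\|\le2MB/\sigma$.*

*b) If $X$ is empty, then for every $y\in K$,*

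$$|\alpha_Z(y)|\ge\frac{\sigma}{4B}\operatorname{dist}(y,Z)\,\|\alpha_Z\| .$$

**Proof.** Let $W=X\cup\{z_1,\dots,z_{k-1}\}$. For $w\in W$, inequality (6) gives

$$\sigma\|\alpha_W\|\le|\alpha_W(z_k)-\alpha_W(w)|\le M|z_k-w|\,\|\alpha_W\|.$$

So the points $z_1,\dots,z_m$ are at mutual distances at least $\sigma/M$.

Apply Proposition 3 to the continuation $z_{k+1},\dots,z_m$ of $W\cup\{z_k\}$, with $y=z_k$. Since

$$\|\alpha_{W\cup\{z_k\}}\|\le2\|\alpha_W\|\le(2/\sigma)|\alpha_W(z_k)|,$$

we obtain

$$\|\alpha_Z\|\le(2B/\sigma)\,|\alpha_Z'(z_k)|. \tag{12}$$

For $x\ne z_k$,

$$\ell_k(x)=\frac{\alpha_Z(x)-\alpha_Z(z_k)}{(x-z_k)\,\alpha_Z'(z_k)},$$

while $\ell_k(z_k)=1$. Thus a) follows from (6) and (12).

For b), let $d=\operatorname{dist}(y,Z)=|y-z_k|$. If $d\ge\sigma/(2nM)$, Proposition 3 gives $|\alpha_Z(y)|\ge\|\alpha_Z\|/B$, which suffices because $d\le2$. Otherwise

$$|y-z_j|\ge\Big(1-\frac1{2n}\Big)|z_k-z_j|,\qquad j\neq k.$$

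Then $|\alpha_Z(y)|\ge d\,|\alpha_Z'(z_k)|/2$, and (12) completes the proof. ■

### 3.2. Estimates of the Uniform Error

**Proof of Theorem 3.** Write $M=M_n$, and recall that $M>n\ge2$. The constants $C_1,C_2,C_3$ below depend only on $\tau$.

If $g$ vanishes on $X$, its interpolant on $X\cup\{z_1,\dots,z_m\}$ is $\sum_kg(z_k)\ell_k$. Proposition 4a) with $\sigma=\tau/2$ therefore gives

$$A_n(\tau/2)\le1+\frac{4nM}{\tau}\,B\Big(\frac\tau2,\frac{\tau}{4nM}\Big)\le M^{C_1}.$$

By (3), $H\le M^{C_2}$.

By Theorem 1, $X_n=Z\cup\{y\}$, where $Z$ can be arranged in a $(1/H)$-Leja sequence. Let $z\in Z$ be nearest to $y$, and put $d=|y-z|$. We apply Proposition 4 with $\sigma=1/H$, for which $\log B=13\log(3H)\log(4nMH)$. With $L=\exp(C_3\log^2M)$, it gives

$$\|I_Zg\|\le L\|g\|\quad(g\in C(K)),\qquad\frac{\|\alpha_Z\|}{|\alpha_Z(y)|}\le\frac Ld .$$

For any $p\in V_n$ and $r=f-p$, we have $e_n=R_{Z\cup\{y\}}r$. By (1),

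$$a_n\le(1+L)\|r\|+\frac Ld\,|(R_Zr)(y)|. \tag{13}$$

*The Lipschitz case.* Adding a constant to $p$, we may assume that $r$ has a zero in $K$, so that $\|r\|\le2\operatorname{Lip}r$. Since $(R_Zr)(z)=0$, inequality (6) gives

$$|(R_Zr)(y)|\le d\,(\operatorname{Lip}r+ML\|r\|).$$

The distance $d$ cancels in (13), and

$$a_n\le(2+3L+2ML^2)\operatorname{Lip}r .$$

Taking the infimum over $p$ proves (8).

*The continuous case.* Choose $p$ with $\|r\|=E_n$. Let $j<t<n$. The polynomial $e_t-r\in V_n$ has norm at most $a_t+E_n\le2a_t$. Hence

$$\tau a_t\le|e_t(x_t)-e_t(x_j)|\le2E_n+2Ma_t|x_t-x_j| .$$

In particular,

$$a_t\ge\frac{4E_n}{\tau}\quad\Longrightarrow\quad|x_t-x_j|\ge\frac{\tau}{4M_n}\qquad(j<t<n). \tag{14}$$

If $a_t<4E_n/\tau$ for some $t<n$, then (7) holds at once. Otherwise (14) gives $d\ge\tau/(4M)$, and (13) gives

$$a_n\le(1+L)(1+4ML/\tau)E_n .$$

This proves (7). ■

**Corollary 1.** *Let $K=[-1,1]$. There is a constant $C'$, depending only on $\tau$, such that*

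$$a_n\le\exp(C'\log^2n)\sum_{k\ge n}k^2E_k,\qquad n\ge2. \tag{15}$$

*Consequently:*

*a) if $(\log E_n)/\log^2n\to-\infty$, the interpolants converge uniformly to $f$;*

*b) if $E_n=O(\exp(-cn^\gamma))$ with $c>0$ and $0<\gamma\le1$, then $a_n\le\exp(-cn^\gamma+O(\log^2n))$, with the same $c$ and $\gamma$.*

**Proof.** We may assume that the series in (15) converges. Let $p_k\in V_k$ be best approximations of $f$. Then $f-p_n=\sum_{k\ge n}(p_{k+1}-p_k)$, and $\operatorname{Lip}(p_{k+1}-p_k)\le2k^2E_k$. So (15) follows from (8).

In case a), we have $E_k\le\exp(-(C'+2)\log^2k)$ for large $k$, and the series is $O(\exp(-(C'+1)\log^2n))$. In case b), the series is $O(n^3\exp(-cn^\gamma))$. ■

A function is of Gevrey order $s\ge1$ if $\|f^{(k)}\|\le Q^{k+1}(k!)^s$ for some $Q$ and all $k$. By Jackson's theorem it satisfies the hypothesis of b) with $\gamma=1/s$. Thus the procedure converges for every Gevrey function on $[-1,1]$. This includes every function analytic on the interval, such as $1/(1+25x^2)$, as well as non-analytic functions such as $\exp(-1/x^2)$.

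The results extend to sample functions $w(x)x^k$, where $w$ is continuous and has no zeros. In fact, a τ-greedy sequence for $f$ in that system is $\tau'$-greedy for $f/w$ in the polynomial system, with $\tau'=\tau\min|w|/\max|w|$.

This covers Gaussian sensor profiles $c(\nu)\exp(-\nu^2r_k^2)$ sampled at radii with $r_k^2=kh$, $h>0$, through the substitution $x=\exp(-h\nu^2)$. If the measurement range is a compact interval in $(0,\infty)$ on which $c$ is analytic and nonzero, the network output converges geometrically to the measurand $\nu$. The experiment of Zaremba and Porada (1992) uses equally spaced radii instead, and Theorem 3 does not apply to that choice.

### 3.3. Example

The following example shows that (8) cannot hold with $E_n$ in place of $E_n'$, whatever factor replaces $\Gamma_n$.

**Theorem 4.** *Let $K=[0,1]$, and let $(s_n)$ be any sequence of positive numbers. There is a function $f$, analytic in the open unit disk and Hölder continuous on $[0,1]$ of every exponent below one, such that every 1-greedy sequence for $f$ has $a_n>s_n$ for infinitely many $n$.*

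**Proof.** We take

$$f(x)=x-\sum_{k\ge1}h_k(x),\qquad h_k(x)=\eta_k\,(x^{N_k}-x^{2N_k}),\qquad\eta_k=\frac{\log N_k}{N_k},$$

with integers $N_1\ge2$ and $N_{k+1}>2N_k$ such that $\sum\eta_k<1$. The series converges locally uniformly in the unit disk. On $[0,1]$ we have $h_k\ge0$, $\|h_k\|=\eta_k/4$, and

$$|h_k(x)-h_k(x')|\le\eta_k\min(1,\,3N_k|x-x'|).$$

Since $\sum\eta_kN_k^\gamma<\infty$ for every $\gamma<1$, the function $f$ has the stated regularity. Also $f(1)=1$ and $|f|<1$ on $[0,1)$. Therefore $x_0=1$.

Suppose that $N_1,\dots,N_{k-1}$ have been chosen. Let $m-1$ be the degree of $q=x-\sum_{j<k}h_j$, and put

$$\varepsilon=\operatorname{dist}(q,V_{m-1})>0,\qquad\delta=\frac1{8m^2},\qquad\Lambda=m\delta^{1-m}.$$

The number $\Lambda$ bounds the Lebesgue constant of any $m$ points of $[0,1]$ at mutual distances at least $\delta$. Choose $N=N_k$ so large that, with $\eta=\eta_k$,

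$$\eta\le\varepsilon/5,\qquad\Lambda(1-\delta)^N\le1/100,\qquad N\ge8m^2,\qquad\log N>40m^2s_{m+1}.$$

We also require that $\eta_j\le2^{-j}\eta/(100(1+\Lambda))$ for all $j>k$. Each $N_j$ is subject to only finitely many such conditions. The tail $w=\sum_{j>k}h_j$ then satisfies $(1+\Lambda)\|w\|\le\eta/100$.

We have $\|f-q\|\le\eta$. Hence $E_m\le\eta$, and

$$a_t\ge E_{m-1}\ge\varepsilon-\eta\ge4E_m,\qquad t<m.$$

On $[0,1]$, Markov's inequality gives $M_m\le2m^2$. By (14), the points of $X_m$ are at mutual distances at least $\delta$. One of them is 1, where $h_k$ vanishes, so $|h_k|\le\eta(1-\delta)^N$ on $X_m$. Since $e_m=-R_{X_m}(h_k+w)$, it follows that

$$\|e_m+h_k\|\le\Lambda\eta(1-\delta)^N+(1+\Lambda)\|w\|\le\eta/50 .$$

Consequently $a_m\ge\eta/5$ and $h_k(x_m)\ge\eta/4-2\eta/50\ge\eta/5$. The last inequality gives $x_m^N\ge1/5$, so $1-x_m\le2/N$.

The polynomial $e_m-e_{m+1}$ has degree $m$, vanishes at 1, and has modulus $a_m$ at $x_m$. By (6),

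$$a_m\le\frac{4m^2}{N}(a_m+a_{m+1}).$$

Thus

$$a_{m+1}\ge\frac{N}{8m^2}\,a_m\ge\frac{\log N}{40m^2}>s_{m+1}.\qquad ■$$

In this example $|\alpha_{X_m}(x_m)|/\|\alpha_{X_m}\|\le4m^2/N$, which can be made as small as we please. So the deviation need not be nearly proportional to the α-function of the full node set. Moreover, $x_0$ and $x_m$ can be too close to lie in one $(1/H)$-Leja sequence. The removal of a node in Theorem 1 is therefore necessary.

## 4. Polynomial Approximators in the Complex Plane

Now let $K\subset\mathbb C$ be a compact set with logarithmic capacity $\operatorname{cap}K>0$, and let $\varphi_k(z)=z^k$. We use the following standard facts (Ransford, 1995).

Every monic polynomial of degree $j$ has norm at least $(\operatorname{cap}K)^j$. The equilibrium measure $\mu_K$ is the unique probability measure on $K$ that minimizes the energy $\iint\log(1/|z-w|)\,d\mu\,d\mu$, and the minimum is $-\log\operatorname{cap}K$. In the unbounded component $\Omega$ of $\mathbb C\setminus K$, the Green function is

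$$g_K(z)=\int\log|z-w|\,d\mu_K(w)-\log\operatorname{cap}K .$$

We put $g_K=0$ outside $\Omega$.

**Theorem 5.** *Let $\operatorname{cap}K>0$, let $f\in C(K)$ be non-polynomial, and let $(x_n)$ be τ-greedy for $f$.*

*a) The measures $\frac1n\sum_{j<n}\delta_{x_j}$ converge weakly to $\mu_K$.*

*b) If $g_K$ is continuous and $f$ extends holomorphically to $\{g_K<\log R\}$ for some $R>1$, then*

$$\limsup_{n\to\infty}a_n^{1/n}\le1/R .$$

**Proof.** Once Proposition 2 is available, the argument follows the classical one for Fekete points (Walsh, 1969).

a) Here $D(X)$ is the product of the distances between the points of $X$, taken over unordered pairs, and $T_j\ge(\operatorname{cap}K)^j$. The sets $X_n'$ of Proposition 2 therefore satisfy

$$\liminf_{n\to\infty}\frac2{n^2}\log D(X_n')\ge\log\operatorname{cap}K .$$

Let $\mu_n$ be the normalized counting measure of $X_n'$. For each $c>0$,

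$$\iint\min\Big(c,\log\frac1{|z-w|}\Big)\,d\mu_n\,d\mu_n\le\frac cn-\frac2{n^2}\log D(X_n').$$

Pass to the limit along a weakly convergent subsequence, and then let $c\to\infty$. The limit measure has energy at most $-\log\operatorname{cap}K$, so it equals $\mu_K$. Since $X_n$ and $X_n'$ differ in at most one point, a) follows.

b) By a),

$$|\alpha_{X_n}(z)|^{1/n}\to e^{g_K(z)}\operatorname{cap}K$$

uniformly on compact subsets of $\Omega$. Fix $1<R_1<R_2<R$. Since $g_K$ is continuous, $\{g_K<\log R_1\}$ is a bounded open neighbourhood of $K$ whose boundary lies in $\Omega$. The maximum principle gives

$$\limsup\|\alpha_{X_n}\|^{1/n}\le R_1\operatorname{cap}K .$$

Choose a cycle $\mathcal C$ in $\{\log R_2<g_K<\log R\}$ with winding number one on $\{g_K\le\log R_2\}$ and zero on $\{g_K\ge\log R\}$. Hermite's formula

$$e_n(x)=\frac1{2\pi i}\int_{\mathcal C}\frac{\alpha_{X_n}(x)}{\alpha_{X_n}(z)}\,\frac{f(z)}{z-x}\,dz,\qquad x\in K,$$

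gives $\limsup a_n^{1/n}\le R_1/R_2$. Let $R_1\to1$ and $R_2\to R$. ■

By the Bernstein–Walsh theorem (Walsh, 1969), if $g_K$ is continuous and $\limsup E_n^{1/n}\le1/R<1$, then $f$ extends holomorphically to $\{g_K<\log R\}$. Since $a_n\ge E_n$, Theorem 5 shows that, on such sets,

$$\limsup_{n\to\infty}a_n^{1/n}=\limsup_{n\to\infty}E_n^{1/n}$$

whenever the right side is less than one. No sequence of polynomials of the same degrees has a better geometric rate.

## 5. Conclusions

We have analyzed interpolation at the points of largest error when the basis is fixed in advance. A very poorly placed node forces the following steps to be approximate Leja steps. For every complete Chebyshev system, this allows all the nodes but one to be rearranged in a weak Leja sequence, with a parameter independent of the target.

For polynomials on an interval, the loss against best approximation is at most $\exp(C\log^2n)$ in the sense of (7) and (8), and the procedure converges for all Gevrey targets. On planar sets with a continuous Green function, it attains the optimal geometric rate whenever best approximation is geometric. These results hold for every way of breaking ties, and the largest error need only be located up to a fixed factor.

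Hölder continuity of every exponent below one does not ensure convergence. The cases of $C^k$ and $C^\infty$ targets remain open. A bound polynomial in $n$ in place of $\Gamma_n$ would give convergence for all sufficiently large $k$, but our argument loses a second logarithm because the Leja parameter $1/H$ is itself polynomially small.
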